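\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\bH}{\mathbb H}
\newcommand{\eps}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\Var}{\operatorname{Var}}

\title{Bayes' walk at a uniform time:\\ a freezing transition for heat kernel priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The heat kernel prior of Castillo, Kerkyacharian and Picard draws its time from a law tuned to the dimension of the space. We ask what happens in density estimation when the time is uniform, or arbitrary. The answer depends on the link function, with a sharp threshold at the growth $u^{2\log u}$ in every dimension. Above it, as for the exponential link, no tail condition on the time is needed, and the uniform law gives the adaptive rate $(\log n/n)^{s/(2s+d)}$. Below it, as for the softplus link, the uniform law gives an inconsistent posterior on every closed manifold.

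\medskip\noindent\textbf{Keywords} Bayesian nonparametrics $\cdot$ Heat kernel $\cdot$ Inconsistency $\cdot$ Random energy model

\noindent\textbf{Mathematics Subject Classification} 62G07 $\cdot$ 62G20 $\cdot$ 60G15
\end{abstract}

\section{Introduction}

Let $\M$ be a compact metric space of dimension $d$, carrying a probability measure $\mu$ and a heat kernel $P_t$. We observe a sample $X^{(n)}=(X_1,\dots,X_n)$ from a density $f_0$ on $\M$. Castillo, Kerkyacharian and Picard \cite{CKP} build a prior $\Pi$ for this problem in three steps.
\begin{enumerate}
\item A time $T$ is drawn from a law $G$ on $(0,1]$.
\item Given $T=t$, a centered Gaussian process $W^t$ with covariance $P_t$ is drawn.
\item A link $\La:\R\to(0,\infty)$ turns $w=W^t$ into the density $f_w=\La(w)/\int\La(w)\,d\mu$.
\end{enumerate}
They obtain the posterior rate $(\log n/n)^{s/(2s+d)}$ for every smoothness $s>0$. Their link is almost arbitrary, but their law $G$ is not. Its density vanishes at zero like $\exp(-t^{-d/2}\log^{1+d/2}(1/t))$, which offsets the entropy of the process. The uniform law appears in \cite{CKP} only in a remark on lower bounds.

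Our question is whether the procedure still works when $T$ is uniform. This turns out to be decided by the link. For $\beta\ge0$, consider
\begin{equation}\label{family}
\La_\beta(u)=e^u\quad(u\le0),\qquad \La_\beta(u)=(1+u)^{1+\beta\log(1+u)}\quad(u\ge0).
\end{equation}
With the law $G$ of \cite{CKP}, all these links give the adaptive rate. With other laws we find three regimes.
\begin{itemize}
\item If $\beta>2$, or if $\La=\exp$, the prior mass condition alone gives polynomial contraction rates, for every $G$ and every $f_0$ (Theorem \ref{thm-main}). The uniform law, which does not involve $d$, attains the rate of \cite{CKP} with the same logarithm (Theorem \ref{thm-rate}).
\item If $\beta<2$, or if $\La(u)=\log(1+e^u)$, the uniform law makes the posterior Hellinger inconsistent at $f_0=1$, on every closed manifold (Theorem \ref{thm-inc}).
\item If $\beta=2$, the uniform law gives a nearly parametric rate at $f_0=1$ (Theorem \ref{thm-crit}), while laws with more mass near zero give inconsistency (Theorem \ref{thm-inc}).
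\end{itemize}

The threshold comes from the normalisation of the heat kernel. A rescaled stationary field keeps a fixed variance. The kernel $P_t$ has unit mass instead, so $W^t$ resembles $N=t^{-d/2}$ independent Gaussian variables whose variance is also of order $N$. Their maximum is about $\sqrt{2\log N}$ standard deviations. With $\kappa(u)=u\La'(u)/\La(u)$, the mean of $\La(W^t(x))$ is produced by values of about $\kappa(\sqrt N)^{1/2}$ standard deviations. The two levels meet when $\kappa(u)=4\log u$. For slower links a law of large numbers holds, and a sample from $f_{W^t}$ looks uniform although $f_{W^t}$ is far from $1$. For faster links a few peaks carry a fixed share of the mass, and a sample from $f_{W^t}$ has near-ties that the data do not have. This is the freezing of Derrida's random energy model \cite{Derrida}; see \cite{BBM} for independent variables. We need it for a dependent field, with exponentially small exceptional probability, uniformly in $t$. We derive this from Ehrhard's inequality.

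Rates for randomly rescaled Gaussian priors usually assume an exponential tail for the inverse bandwidth \cite{vvvz09,CKP,YD}. In regression, Tang, Wu, Cheng and Dunson \cite{TWCD} avoid knowledge of the dimension by meeting such a condition with a data-dependent hyperprior. Tail conditions also disappear when the likelihood is tempered \cite{WH,BPY}, whereas we use the ordinary posterior. The closest method is that of Rousseau and Szab\'o \cite{RS}, who discard a hyperparameter by combining tests with a small ball upper bound in the manner of \cite{ic08}. We use their idea for moderate times. Their condition (H1) asks for exponentially small hyperprior mass outside the range where the tests are available. A uniform time puts polynomial mass on processes with far more than $n$ effective parameters, and this is where the threshold arises. For Gaussian mixtures, Bariletto and Walker \cite{BW2} recently proved consistency without a tail condition on the scale.

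The inconsistency follows the mechanism of Barron's counterexample \cite{BSW}, in which oscillating densities imitate the uniform one. That prior was built for the purpose, and \cite{BW1,BW2} describe it as the only known case of Hellinger inconsistency under Kullback--Leibler support. Here the same failure occurs with a standard kernel, a standard link and a uniform hyperprior.

Section \ref{sec-geo} gives the assumptions, and Section \ref{sec-gp} the facts we need on $W^t$. Section \ref{sec-prior} proves the small ball and freezing estimates, which are turned into tests in Section \ref{sec-tests}. Rates are derived in Section \ref{sec-rates} and inconsistency in Section \ref{sec-inc}. Two lemmas are proved in the Appendix.

We write $c,C$ for positive constants that may change from line to line and never depend on $t$ or $n$. The notation $a\sim b$ means $ca\le b\le Ca$. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi=1-\bar\Phi$. We set $|D|=\mu(D)$ and $h^2(f,g)=\int(\sqrt f-\sqrt g)^2d\mu$.

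\section{The geometrical framework}\label{sec-geo}

\subsection{Space and heat kernel}

We work under the assumptions made for the Bayesian results of \cite{CKP}. The metric is $\rho$, and $|B(x,r)|\sim r^d$ for $x\in\M$ and $0<r\le1$. The heat kernel is the symmetric Markov kernel of a semigroup $e^{-tL}$. It has a uniformly convergent expansion
\begin{equation}\label{spec}
P_t(x,y)=\sum_i e^{-t\lambda_i}e_i(x)e_i(y),\qquad\lambda_i\ge0,
\end{equation}
in an orthonormal basis of continuous functions. For some $\alpha>0$ and all $t\le1$,
\begin{equation}\label{heat}
\begin{gathered}
P_t(x,y)\le Ct^{-d/2}e^{-c\rho^2(x,y)/t},\qquad P_t(x,x)\ge ct^{-d/2},\\
|P_t(x,y)-P_t(x,y')|\le Ct^{-d/2}\big(\rho(y,y')/\sqrt t\big)^\alpha .
\end{gathered}
\end{equation}
The Besov space $B^s_{\infty,\infty}(\M)$ consists of the continuous functions whose uniform distance to the span of $\{e_i:\lambda_i\le4^j\}$ is $O(2^{-js})$. Throughout,
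\[
N=N_t=t^{-d/2},\qquad \ell=\log N,\qquad z_c=\sqrt{2\ell},\qquad H_n(t)=N_t\,(\log n)^{1+d/2}.
\]

\subsection{Links}

A \emph{link} is a convex $C^1$ function $\La:\R\to(0,\infty)$ such that
\begin{equation}\label{link}
\frac{c}{1+|u|}\le(\log\La)'(u)\le C,\qquad u\in\R .
\end{equation}
It is an increasing bijection onto $(0,\infty)$ and is admissible in \cite{CKP}. With $\kappa(u)=u\La'(u)/\La(u)$ and $u\to+\infty$, we call it
\begin{itemize}
\item \emph{supercritical} if $\liminf\kappa(u)/\log u>4$;
\item \emph{critical} if $\kappa(u)=4\log u+O(\sqrt{\log u})$;
\item \emph{subcritical} if $\limsup\kappa(u)/\log u<4$.
\end{itemize}
Let $B_{KL}(f_0,\eps)$ be the set of densities $f$ for which $\int f_0\log(f_0/f)\,d\mu$ and $\int f_0\log^2(f_0/f)\,d\mu$ are both at most $\eps^2$. By \eqref{link}, $\|\log f_v-\log f_w\|_\infty\le C\|v-w\|_\infty$. Hence
\begin{equation}\label{dist}
\|v-w\|_\infty\le\eps\le1\quad\Longrightarrow\quad h(f_v,f_w)\le C\eps\ \text{ and }\ f_v\in B_{KL}(f_w,C\eps).
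\end{equation}

\subsection{Examples}

\paragraph{Links.} The exponential link is supercritical and the softplus link $\log(1+e^u)$ is subcritical. For the links \eqref{family} we have $\kappa(u)=2\beta\log u+O(1)$, so the critical value is $\beta=2$.

\paragraph{Closed manifolds.} Let $\M$ be a compact connected Riemannian manifold without boundary, $\mu$ its normalised volume and $L=-\Delta$. The assumptions above hold. Moreover \cite{Chavel}, uniformly in $x$,
\begin{equation}\label{diag}
P_t(x,x)=\sigma^2(1+O(t)),\qquad \sigma^2=\mathrm{vol}(\M)(4\pi)^{-d/2}N .
\end{equation}
This property is used only in Section \ref{sec-inc}.

\section{The heat kernel Gaussian process}\label{sec-gp}

\subsection{Entropy and prior mass}

We can write $W^t=\sum_i e^{-t\lambda_i/2}Z_ie_i$ with independent standard normal $Z_i$. By \eqref{heat},
\begin{equation}\label{incr}
\Var W^t(x)\sim N,\qquad \E\big(W^t(x)-W^t(y)\big)^2\le CN\big(\rho(x,y)/\sqrt t\big)^\alpha .
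\end{equation}
The unit ball $\bH^1_t$ of the reproducing kernel Hilbert space decreases as $t$ increases.

We quote two results from \cite[Sections 4.2 and 5]{CKP}, writing $\mathcal N$ for covering numbers. First, for any fixed $b>0$, all small $\eps$ and $C\eps^b\le t\le1$,
\begin{equation}\label{ckp1}
\log\mathcal N(\eps,\bH^1_t,\|\cdot\|_\infty)-\log\P(\|W^t\|_\infty\le\eps)\le CN_t\log^{1+d/2}(1/\eps).
\end{equation}
Second, let $w_0\in B^s_{\infty,\infty}(\M)$ and $t_\eps=c\,\eps^{2/s}\log(1/\eps)$ with a suitable $c$. For small $\eps$ and $t\in[t_\eps,2t_\eps]$,
\begin{equation}\label{ckp2}
-\log\P(\|W^t-w_0\|_\infty\le2\eps)\le C\eps^{-d/s}\log(1/\eps).
\end{equation}

\subsection{Separated points and independent cells}

The next two lemmas are proved in the Appendix. The first is an analogue of the Narcowich--Ward bound for Gaussian interpolation matrices \cite{NW}. Points are called $r$-separated if their mutual distances are at least $r$.

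\begin{lemma}\label{lem-eig}
Let $r,t\in(0,1]$. If $x_1,\dots,x_m$ are $r$-separated, the smallest eigenvalue of the matrix $(P_t(x_i,x_j))$ is at least $cr^{-d}e^{-Ct/r^2}$.
\end{lemma}

The second truncates the white noise that drives $W^t$, a device familiar from the percolation theory of Gaussian fields \cite{MV}.

\begin{lemma}\label{lem-cells}
Let $t$ be small and $r_t=\ell\sqrt t$. There are a Borel partition of $\M$ into cells $D_1,\dots,D_J$, a graph on $\{1,\dots,J\}$ with degrees less than a constant integer $\chi$, and continuous centered Gaussian processes $V_j$ on $\overline{D_j}$, defined jointly with $W^t$, such that:
\begin{enumerate}
\item[(a)] $B(\xi_j,r_t/2)\subset D_j\subset B(\xi_j,r_t)$ for some $\xi_j$, so that $|D_j|\sim\ell^d/N$ and $J\sim N/\ell^d$;
\item[(b)] any family of $V_j$ with distinct, pairwise non-adjacent indices is independent;
\item[(c)] $\P(\max_j\sup_{D_j}|W^t-V_j|>1/N)\le e^{-N}$;
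\item[(d)] $V_j$ satisfies \eqref{incr}, $|\Var V_j(x)-P_t(x,x)|\le1$, and $\E\|V_j\|_\infty\le C\sqrt{N\log\ell}$;
\item[(e)] $V_j$ is the sum of a process and of an independent standard normal multiple of a fixed positive function.
\end{enumerate}
\end{lemma}

\section{Geometrical prior: small balls and freezing}\label{sec-prior}

We denote by $\Pi_t$ the law of $f_{W^t}$.

\subsection{Mass of Hellinger balls}

\begin{proposition}\label{prop-ball}
Fix a link, a density $f_0$ and $\eta>0$. For $n$ large and all $t\in(0,1]$,
\[
\Pi_t\big(h(f,f_0)\le n^{-\eta}\big)\le e^{-cH_n(t)} .
\]
\end{proposition}

\begin{proof}
Put $4p=\mu(f_0\ge1/2)>0$, $\zeta=n^{-\eta/2}$ and $R=\sqrt N n^{\eta/8}$. Consider the random set
\[
S=\{x:\ f_0(x)\ge1/2,\ \ |\log f_{W^t}(x)-\log f_0(x)|\le4\zeta,\ \ |W^t(x)|\le R\}.
\]
Since $\E\exp(\|W^t\|_2^2/4)\le\exp(\sum_ie^{-t\lambda_i})\le e^{CN}$, we have $\|W^t\|_2^2\le pR^2$ outside an event of probability at most $e^{-H_n(t)}$. In that case $\mu(|W^t|>R)\le p$. If also $h(f_{W^t},f_0)\le n^{-\eta}$, then $|\sqrt{f_{W^t}}-\sqrt{f_0}|\le\zeta$ outside a set of measure at most $n^{-\eta}$, and so $|S|\ge2p$. It remains to bound $\P(|S|\ge2p)$.

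Let $r^2=t/(b\log n)$, with $b>0$ so small that the bound in Lemma \ref{lem-eig} is at least $Nn^{-\eta/4}$ for large $n$. Choose an integer $m\sim r^{-d}$ such that any $m$ balls of radius $r$ have total measure at most $p$. If $|S|\ge2p$, choosing points one at a time shows that the $r$-separated $m$-tuples of $S$ have $\mu^m$-measure at least $p^m$. By Fubini's theorem,
\[
p^m\,\P(|S|\ge2p)\le\sup\P(x_1,\dots,x_m\in S),
\]
where the supremum is over deterministic $r$-separated tuples.

Fix such a tuple. If $x_1,x_i\in S$, then $\log\La(W^t(x_i))$ lies in an interval of length $16\zeta$ determined by $W^t(x_1)$, because the normalising constant cancels. By \eqref{link}, this confines $W^t(x_i)\in[-R,R]$ to an interval of length $C\zeta R$. Given the values at $x_1,\dots,x_{i-1}$, the variable $W^t(x_i)$ is Gaussian with variance at least $Nn^{-\eta/4}$. It falls in that interval with probability at most $Cn^{-\eta/4}$. Therefore
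\[
\P(|S|\ge2p)\le p^{-m}(Cn^{-\eta/4})^{m-1}\le e^{-cm\log n},
\]
and $m\log n\sim H_n(t)$.
\end{proof}

\subsection{Freezing}

The following estimate is the core of the paper.

\begin{proposition}\label{prop-freeze}
Fix $\eta\in(0,1)$. Put $A_t=C$ if the link is supercritical and $A_t=\ell^C$ if it is critical, with $C$ large enough. For all small $t$ and $1\le m\le N^{1-\eta}$, with probability at least $1-3e^{-cm}$, there is a union $D$ of at most $A_tm$ cells such that
\[
\int_Df_{W^t}\,d\mu\ge1/A_t .
\]
\end{proposition}

\begin{proof}
Let $k=\min\{3\ell,\inf_{u\ge\sqrt N}\kappa(u)\}$. Then $k\ge(2+c)\ell$ in the supercritical case and $k\ge2\ell-C\sqrt\ell$ in the critical case. In both cases,
\begin{equation}\label{dil}
e^k\ge2N,\qquad \La(\lambda u)\ge\lambda^k\La(u)\quad\text{for }u\ge\sqrt N,\ \lambda\ge1 .
\end{equation}
Define
\[
F_j(w)=\frac1{|D_j|}\int_{D_j}\La(w)\,d\mu,\qquad Y_j=F_j(V_j),\qquad \nu(v)=\sum_j\P(Y_j>v).
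\]

\textbf{Step 1, choice of a level.} Let $\bar V_j$ be the average of $V_j$ over $B(\xi_j,b\sqrt t)$. By \eqref{incr}, $\Var\bar V_j\ge cN$ if $b$ is a small constant. This ball fills a proportion at least $c\ell^{-d}\ge1/N$ of $D_j$, so Jensen's inequality gives $Y_j\ge\La(\bar V_j)/N$. Put $u_0=b'\sqrt{N\ell}$ with $b'$ a small constant. By \eqref{dil},
\[
\P(Y_j>\La(u_0))\ge\P(\bar V_j\ge eu_0)\ge\bar\Phi(Cb'\sqrt\ell)\ge N^{-\eta/2}.
\]
Thus $\nu(\La(u_0))\ge N^{1-\eta}$. The function $\nu$ tends to $0$ at infinity. It is continuous by Lemma \ref{lem-cells}(e), as $\La$ is strictly increasing. We can therefore fix $v$ with
\[
\nu(v)=m,\qquad v\ge\La(u_0)\ge2N\La(\sqrt N).
\]

\textbf{Step 2, the cells below the level.} We show that
\begin{equation}\label{trunc}
\sum_j\E\big[1\wedge(Y_j/v)\big]\le A'm,
\end{equation}
where $A'\ge1$ is a constant in the supercritical case and a power of $\ell$ in the critical case.

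Fix $j$. The set $K=\{w:F_j(w)\le v\}$ is closed and convex in $C(\overline{D_j})$, and it contains the ball of radius $u_0$ about $0$. Ehrhard's inequality \cite{Ehrhard,Bogachev} states that $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets, for any Gaussian measure $\gamma$ on a separable Banach space. Hence the nondecreasing function
\[
\omega(s)=\Phi^{-1}\big(\P(V_j\in sK)\big),\qquad s>0,
\]
is concave. By Markov's inequality $\omega(s_0)\ge0$, where
\[
s_0=2\E\|V_j\|_\infty/u_0\le C\sqrt{(\log\ell)/\ell}.
\]
Put $z=\omega(1)\wedge z_c\ge0$. Concavity gives
\begin{equation}\label{conc}
\omega(s)\ge z\,\frac{s-s_0}{1-s_0}\ge z-z_c\,\frac{1-s}{1-s_0},\qquad s_0\le s\le1 .
\end{equation}

Let $y\in[1/N,1]$ and $\lambda=(2/y)^{1/k}\in[1,e]$. If $F_j(w)>yv$, then by \eqref{dil}
\[
F_j(\lambda w)\ge\lambda^k\big(F_j(w)-\La(\sqrt N)\big)>\lambda^kyv/2=v,
\]
that is, $w\notin\lambda^{-1}K$. Set $q=k(1-s_0)/z_c$. From \eqref{conc} and $1-1/\lambda\le\log\lambda$ we get
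\[
\P(Y_j>yv)\le\bar\Phi\big(z-q^{-1}\log(2/y)\big)=\P\big(2e^{q(Z-z)}>y\big).
\]
Integrate over $y$ and use $\varphi(z)\le(1+z)\bar\Phi(z)$. This gives
\begin{align*}
\E[1\wedge(Y_j/v)]&\le\frac1N+2\,\E\big[1\wedge e^{q(Z-z)}\big]\\
&\le\frac1N+2\bar\Phi(z)\Big\{1+(1+z_c)\int_0^\infty e^{(z_c-q)x-x^2/2}dx\Big\}.
\end{align*}
In the supercritical case $q-z_c\ge cz_c$, so the expression in braces is bounded. In the critical case $z_c-q=(2\ell-k+ks_0)/z_c\le C\sqrt{\log\ell}$, so it is at most $\ell^C$. Finally $\bar\Phi(z)\le\P(Y_j>v)+1/N$ and $J\le N$. Summing over $j$ proves \eqref{trunc}.

\textbf{Step 3, concentration.} As in \cite{Janson}, colour the graph of Lemma \ref{lem-cells} with $\chi$ colours and apply H\"older's inequality across the colours. For variables $\vartheta_j\in[0,1]$, each depending only on $V_j$, this gives
\[
\E\exp\Big(\pm\frac1\chi\sum_j\vartheta_j\Big)\le\exp\Big(\frac{e^{\pm1}-1}{\chi}\sum_j\E\vartheta_j\Big).
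\]
Let $I=\{j:Y_j>v\}$. It follows that, with probability at least $1-2e^{-cm}$,
\[
\operatorname{card}I\ge m/2,\qquad \sum_j1\wedge(Y_j/v)\le2A'm .
\]
Then $\operatorname{card}I\le2A'm$ and $\sum_{j\notin I}Y_j\le2A'mv\le4A'\sum_{j\in I}Y_j$. Outside the event in Lemma \ref{lem-cells}(c), we have $\int_{D_j}\La(W^t)\,d\mu\sim r_t^dY_j$ for all $j$. So $D=\bigcup_{j\in I}D_j$ has the required properties.
\end{proof}

\section{Tests}\label{sec-tests}

Let $P^n_f$ be the law of the sample under $f$, and $Q_t=\int P_f^n\,d\Pi_t(f)$. We regard $\Pi$ as the joint law of $(T,f)$ and write $I_n=\int\prod_i(f/f_0)(X_i)\,d\Pi$. For any set $\mathcal S$ of pairs $(t,f)$, any test $\Psi$ and any $a>0$, Bayes' formula and Fubini's theorem give
\begin{equation}\label{bayes}
\E_{f_0}\Pi(\mathcal S\mid X^{(n)})\le P^n_{f_0}\Psi+P^n_{f_0}(I_n<a)+\frac1a\int_{\mathcal S}P^n_f(1-\Psi)\,d\Pi .
\end{equation}
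Fix a density $f_0$ and $\eta\in(0,1/2)$, and define $\tau_n$ by $N_{\tau_n}=n^{1-\eta}$. We construct tests for three ranges of times. None of them involves $G$, and $n$ is assumed large.

\paragraph{Large times.} There is a constant $M_1$ with the following property. For every $\tau\in[\tau_n/2,1]$ there is a test $\Psi_\tau$ such that, for all $t\in[\tau,1]$,
\begin{equation}\label{test1}
P^n_{f_0}\Psi_\tau\le e^{-H_n(\tau)},\qquad
\int_{h(f,f_0)\ge M_1\sqrt{H_n(\tau)/n}}P^n_f(1-\Psi_\tau)\,d\Pi_t(f)\le2e^{-H_n(\tau)} .
\end{equation}
This is the sieve argument of \cite{vvvz09,CKP}. Write $H=H_n(\tau)$ and $\mathcal B=M'\sqrt H\,\bH^1_\tau+\{w:\|w\|_\infty\le1/n\}$. Since $\bH^1_t\subset\bH^1_\tau$, Borell's inequality and \eqref{ckp1} give, for $M'$ large,
\[
\P(W^t\notin\mathcal B)\le\bar\Phi(M'\sqrt H-C\sqrt H)\le e^{-H}.
\]
Let $\eps=M_1\sqrt{H/n}$. By \eqref{ckp1} and \eqref{dist}, the set $\{f_w:w\in\mathcal B,\ h(f_w,f_0)\ge\eps\}$ is covered by $e^{CH}$ Hellinger balls of radius $C/n\le\eps/2$ centered in it. Each ball can be tested against $f_0$ with both errors at most $e^{-cn\eps^2}$; see \cite[Section 7]{GGV}. Take the maximum of these tests, with $M_1$ large.

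\paragraph{Moderate times.} For every $\theta\in[\tau_n,1]$ there is a test $\Psi'_\theta$ such that
\begin{equation}\label{test2}
P^n_{f_0}\Psi'_\theta\le Ce^{-H_n(\theta)},\qquad \sup_{\tau_n\le t\le\theta}Q_t(1-\Psi'_\theta)\le3e^{-cH_n(\theta)},
\end{equation}
with constants independent of $\theta$. Indeed, take the maximum of the $\Psi_\tau$ over the times $\tau=2^{-j}\theta\ge\tau_n/2$, $j\ge1$. The first bound follows by summation. Any $t\in[\tau_n,\theta]$ lies in $[\tau,2\tau]$ for one of these $\tau$, and $M_1\sqrt{H_n(\tau)/n}\le n^{-\eta/3}$. By Proposition \ref{prop-ball}, the ball left out in \eqref{test1} has $\Pi_t$-mass at most $e^{-cH_n(t)}$. The second bound follows.

\paragraph{Small times.} Suppose that the link is supercritical. There is a test $\Psi''$ such that
\begin{equation}\label{test3}
P^n_{f_0}\Psi''\to0,\qquad \sup_{0<t\le\tau_n}Q_t(1-\Psi'')\le4\exp(-cn^{1-2\eta}).
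\end{equation}
Let $A\ge1$ bound $A_t$, and put $m=n^{1-2\eta}$, $n'=\lceil4A^2m\rceil\le n$ and $r=3r_{\tau_n}$. Call an index $i\le n'$ \emph{tied} if $\rho(X_i,X_{i'})<r$ for some other $i'\le n'$. The test rejects when at least $n'/(4A)$ indices are tied.

Let $t\le\tau_n$. Then $m\le N_t^{1-\eta}$, and the cells have diameter less than $r$. Suppose that the event of Proposition \ref{prop-freeze} occurs. By Chernoff's bound, at least $n'/(2A)$ of the first $n'$ observations fall in $D$, except with probability $e^{-n'/(8A)}\le e^{-m/2}$. At most $Am\le n'/(4A)$ of them are alone in their cell, so the test rejects. This proves the second part of \eqref{test3}.

For the first part, put $\pi(x)=1\wedge n'\int_{B(x,r)}f_0\,d\mu$. By Markov's inequality and Fubini's theorem,
\begin{equation}\label{level}
P^n_{f_0}\Psi''\le4A\int\pi f_0\,d\mu,\qquad \int\pi\,d\mu\le Cn'r^d\le CA^2n^{-\eta}\log^dn .
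\end{equation}
Thus $\pi\to0$ in measure, and $\int\pi f_0\,d\mu\to0$ by dominated convergence.

\section{Posterior rate, main results}\label{sec-rates}

\subsection{Prior mass suffices}

\begin{theorem}[Arbitrary time]\label{thm-main}
Let the link be supercritical. Let $f_0$ be any density, and let $G$ be any law on $(0,1]$, possibly depending on $n$. Suppose that $n\eps_n^2\to\infty$, that $\eps_n\le n^{-\delta}$ for some $\delta>0$, and that
\begin{equation}\label{mass}
\Pi(B_{KL}(f_0,\eps_n))\ge e^{-n\eps_n^2}
\end{equation}
for large $n$. Then, for $M$ large enough,
\[
\E_{f_0}\Pi\big(h(f,f_0)\ge M\eps_n\ \text{ or }\ H_n(T)\ge Mn\eps_n^2\ \big|\ X^{(n)}\big)\to0 .
\]
\end{theorem}

The statement about $T$ says that the likelihood itself removes the small times that the tail condition of \cite{CKP} excludes.

\begin{proof}
By \eqref{mass} and \cite[Lemma 8.1]{GGV}, $P^n_{f_0}(I_n<e^{-3n\eps_n^2})\le1/(n\eps_n^2)$. We apply \eqref{bayes} three times with $a=e^{-3n\eps_n^2}$ and $\eta=\delta/2$.

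Since $n\eps_n^2=o(n^{1-2\eta})$, the test \eqref{test3} shows that the posterior mass of $\{T\le\tau_n\}$ tends to zero.

Let $\theta_n$ be the largest $\theta\le1$ with $H_n(\theta)\ge M_0n\eps_n^2$, where $M_0=4/c$ and $c$ is the constant in \eqref{test2}. For large $n$ we have $\theta_n\ge\tau_n$, and \eqref{test2} shows that the posterior mass of $\{\tau_n\le T\le\theta_n\}$ tends to zero. As the posterior has total mass one, $\theta_n<1$ for large $n$. Hence $H_n(\theta_n)=M_0n\eps_n^2$.

Finally, \eqref{test1} with $\tau=\theta_n$ removes the set $\{T\ge\theta_n,\ h(f,f_0)\ge M_1\sqrt{M_0}\,\eps_n\}$. Here we use $M_0\ge4$, which holds because $c\le1$ may be assumed.
\end{proof}

\subsection{Applications}

\begin{theorem}[Adaptation with a uniform time]\label{thm-rate}
Let the link be supercritical. Let $G$ be the uniform law or, more generally, any law such that for small $t$
\[
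G([t,2t])\ge\exp\big(-Ct^{-d/2}\log^{1+d/2}(1/t)\big).
\]
If $\La^{-1}f_0\in B^s_{\infty,\infty}(\M)$ with $s>0$, then for $M$ large enough
\[
\E_{f_0}\Pi\big(h(f,f_0)\ge M(\log n/n)^{s/(2s+d)}\ \big|\ X^{(n)}\big)\to0 .
\]
\end{theorem}

\begin{proof}
We have $-\log G([t_\eps,2t_\eps])\le C\eps^{-d/s}\log(1/\eps)$. With \eqref{ckp2} and \eqref{dist}, this gives \eqref{mass} when $\eps_n$ is a large multiple of $(\log n/n)^{s/(2s+d)}$.
\end{proof}

The condition covers the law used in \cite{CKP}. It also covers every Beta law, in all dimensions at once.

Now let $f_0=1$. Any fixed $G$ charges some interval $[t_0,1]$. By \eqref{ckp1} and \eqref{dist}, condition \eqref{mass} then holds, for every link, with
\begin{equation}\label{param}
\eps_n^2=C(\log n)^{1+d/2}/n .
\end{equation}
For a supercritical link, this is therefore a contraction rate at $f_0=1$ whatever the fixed law $G$. For a uniform time, it remains one at the threshold.

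\begin{theorem}[Critical link]\label{thm-crit}
Let the link be critical, $G$ uniform and $f_0=1$. Then the conclusion of Theorem \ref{thm-main} holds with the rate \eqref{param}.
\end{theorem}

\begin{proof}
Only the small times need a new argument. The set $\{T\le e^{-4n\eps_n^2}\}$ is removed by \eqref{bayes} with $\Psi=0$. For the other times $t\le\tau_n$ we have $\ell\le C(\log n)^{1+d/2}$. So the test $\Psi''$ can be built with $A$ equal to a power of $\log n$. Its level is at most $CA^3n^{-\eta}\log^dn\to0$ by \eqref{level}, and its power is bounded as before.
\end{proof}

\section{Inconsistency and sharpness of the threshold}\label{sec-inc}

In this section $\M$ is a closed manifold and $f_0=1$.

\begin{theorem}[Inconsistency]\label{thm-inc}
Suppose that, for some $b>0$ and all small $t$, one of the following holds:
\begin{enumerate}
\item[(i)] the link is subcritical and $G((0,t])\ge t^b$;
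\item[(ii)] the link is critical and $G((0,t])\ge\log^{-b}(1/t)$.
\end{enumerate}
Then
\[
\E_{f_0}\Pi\big(h(f,f_0)\le1/2\ \big|\ X^{(n)}\big)\to0 .
\]
If $\kappa(u)\to\infty$, then $1/2$ can be replaced by any number smaller than the maximal distance $\sqrt2$.
\end{theorem}

This happens although the prior mass condition holds at the nearly parametric rate \eqref{param}. For the family \eqref{family} on a closed manifold, we obtain two equivalences. The conclusion of Theorem \ref{thm-main} holds for all $G$ and $f_0$ if and only if $\beta>2$. With a uniform time, the posterior is consistent at the uniform density if and only if $\beta\ge2$.

The proof rests on the following counterpart of Proposition \ref{prop-freeze}.

\begin{proposition}\label{prop-melt}
Put $\zeta_t=N^{-\gamma}$ if the link is subcritical and $\zeta_t=\ell^{-\gamma}$ if it is critical, with $\gamma>0$ small enough. For all small $t$ and all $n\ge1$, the total variation distance between $Q_t$ and $\mu^n$ is at most $Cn^2\zeta_t$.
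\end{proposition}

\begin{proof}
Write $\zeta=\zeta_t$, and let $\sigma$ be as in \eqref{diag}.

\textbf{Step 1, two levels.} Put $g(z)=\La(\sigma z)\varphi(z)$. For $z\in[z_c/2,2z_c]$,
\[
(\log g)'(z)=\frac{\kappa(\sigma z)-z^2}{z},\qquad 4\log(\sigma z)=z_c^2+O(\log\ell).
\]
We choose $\delta>0$ as follows, and set $z_\pm=z_c\pm\delta$ and $a=\int_{-\infty}^{z_-}g\ge\La(0)/3$.

In the subcritical case there is $\eps\in(0,1/4)$ with $\kappa(\sigma z)\le(1-3\eps)^2z_c^2$ on this range. Take $\delta=\eps z_c$. Then $(\log g)'\le-\delta$ on $[z_c-2\delta,z_+]$. Comparing with the integral of $g$ over $[z_c-2\delta,z_c-2\delta+1]$, we get $g\le e^{-\delta(\delta-1)}a\le N^{-\eps^2}a$ on $[z_-,z_+]$.

In the critical case take $\delta=\ell^{-1/4}$. Then $(\log g)'\le C$ on $[z_c-2,z_+]$, so $g\le Ca$ on $[z_-,z_+]$.

In both cases $\La(\sigma z_-)=g(z_-)/\varphi(z_-)\le CaNe^{-\delta z_c/2}$. For $\gamma$ small we thus have
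\begin{equation}\label{levels}
\int_{z_-}^{z_+}g\le\zeta^3a,\qquad r_t^d\,\La(\sigma z_-)\le\zeta^3a .
\end{equation}
Next, cover $\M$ by at most $N\ell^C$ balls of radius $\ell^{-2/\alpha}\sqrt t$. On each ball, \eqref{incr} and Dudley's bound give $\E\sup W^t\le C\sqrt N/\ell\le\sigma\delta/4$. By Gaussian concentration and \eqref{diag},
\begin{equation}\label{max}
\P\big(\sup W^t>\sigma(z_c+3\delta/4)\big)\le C\ell^Ce^{-\delta z_c/2}\le\zeta .
\end{equation}

\textbf{Step 2, the normalising constant.} Let
\[
\La_\pm(u)=\La(u)\mathbf 1\{u\le\sigma z_\pm\},\qquad S_\pm=\sum_j\int_{D_j}\La_\pm(V_j)\,d\mu .
\]
By \eqref{diag} and Lemma \ref{lem-cells}(d), the densities of $V_j(x)$ and $\sigma Z$ have ratio $1+O(N^{-c})$ on $[-\sigma z_+,\sigma z_+]$. Both give mass $O(1/N)$ to $(-\infty,-\sigma z_+)$. With \eqref{levels} this yields, uniformly in $j$ and $x\in D_j$,
\begin{equation}\label{mean}
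\E\La_\pm(V_j(x))=a\,(1+O(\zeta^3)).
\end{equation}
Each term of $S_-$ is at most $C\zeta^3a$ by \eqref{levels}, so $\Var S_-\le C\zeta^3a^2$ by Lemma \ref{lem-cells}(b). Combine the inequalities of Chebyshev and Markov with \eqref{max} and Lemma \ref{lem-cells}(c). We obtain an event $\Omega$ of probability at least $1-C\zeta$ on which
\[
S_-\ge(1-\zeta)a,\qquad S_+-S_-\le\zeta a,
\]
and on which $V_j\le\sigma z_+$ and $|W^t-V_j|\le1/N$ on $D_j$ for all $j$. On $\Omega$, it follows that
\begin{equation}\label{dom}
f_{W^t}(x)\le e^{C\zeta}\La_+(V_j(x))/a\quad(x\in D_j),\qquad \int_{D_j}f_{W^t}\,d\mu\le C\zeta .
\end{equation}

\textbf{Step 3, the sample.} Call $(x_1,\dots,x_n)$ \emph{spread} if its points lie in distinct, pairwise non-adjacent cells. On $\Omega$, a sample from $f_{W^t}$ fails to be spread with probability at most $Cn^2\zeta$. For a spread tuple, \eqref{dom}, independence and \eqref{mean} give
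\[
\E\Big[\mathbf 1_\Omega\prod_if_{W^t}(x_i)\Big]\le e^{Cn\zeta}.
\]
Hence $Q_t(E)\le e^{Cn\zeta}\mu^n(E)+Cn^2\zeta$ for every Borel set $E\subset\M^n$. This proves the claim when $n^2\zeta\le1$, and the claim is trivial otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-inc}]
Define $t_n$ by $\zeta_{t_n}=n^{-3}$. In both cases $G((0,t_n])\ge n^{-b'}$ for some $b'$. By Proposition \ref{prop-melt}, the $G$-average of $dQ_t/d\mu^n$ over $(0,t_n]$ is within $C/n$ of $1$ in $L^1(\mu^n)$. So $I_n\ge n^{-b'}/2$ with probability tending to one.

We use \eqref{bayes} with $a=n^{-b'}/2$ and $\eta=1/4$. The errors in \eqref{test2} with $\theta=1$ are at most $C\exp(-c\log^{1+d/2}n)$, which is smaller than any power of $n$. Hence the posterior mass of $\{T\ge\tau_n\}$ tends to zero. By \eqref{bayes} with $\Psi=0$, it now suffices to show that
\begin{equation}\label{far}
\Pi_t\big(h(f,1)\le1/2\big)\le Ce^{-cN}\quad\text{for small }t .
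\end{equation}

For a Lipschitz function $\psi$, the quantity $\int\psi(W^t/\sigma)\,d\mu$ is a $(C/\sigma)$-Lipschitz function of the coefficients $(Z_i)$. Approximate indicators from above and below by such functions, and apply Gaussian concentration and \eqref{diag}. For fixed $y\in\R$, fixed $\eps>0$ and small $t$, we get
\[
\P\big(|\mu(W^t>y\sigma)-\bar\Phi(y)|>\eps\big)\le2e^{-cN}.
\]
Take $y=0$ and $y=1$. With probability at least $1-4e^{-cN}$ we have $\mu(W^t\le0)\ge0.4$ and $\mu(W^t>\sigma)\ge0.1$. Then $f_{W^t}\le10\La(0)/\La(\sigma)=o(1)$ on $\{W^t\le0\}$. So $h^2(f_{W^t},1)\ge0.4-o(1)$, which gives \eqref{far}.

If $\kappa(u)\to\infty$, use the levels $y$ and $2y$ instead, with $y$ large. Now $\La(y\sigma)/\La(2y\sigma)\to0$, so $f_{W^t}=o(1)$ outside a set of measure at most $2\bar\Phi(y)$. By the Cauchy--Schwarz inequality,
\[
h^2(f_{W^t},1)=2-2\int\sqrt{f_{W^t}}\,d\mu\ge2-2\sqrt{2\bar\Phi(y)}-o(1).\qedhere
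\]
\end{proof}

\begin{rem}
We have not treated non-convex links, links outside the three classes, or rates slower than every power of $n$ in Theorem \ref{thm-main}. At and below the threshold, our results concern only the uniform density.
\end{rem}

\section{Appendix: proofs of the two lemmas}

\begin{proof}[Proof of Lemma \ref{lem-eig}]
Write $\Gamma_t=(P_t(x_i,x_j))$ and $\tau=r^2/b$, with $b\ge1$. A ball of radius $(k+1)r$, $k\ge1$, contains at most $Ck^d$ of the points. By \eqref{heat}, the off-diagonal row sums of $\Gamma_\tau$ and $\Gamma_{\tau/2}$ are at most $C\tau^{-d/2}\sum_{k\ge1}k^de^{-cbk^2}$. The diagonal entries are of order $\tau^{-d/2}$. For a large constant $b$, Gershgorin's theorem gives $\Gamma_\tau\ge c\tau^{-d/2}I$ and $\Gamma_{\tau/2}\le C\tau^{-d/2}I$.

For all $\lambda\ge0$ and $B>0$,
\[
e^{-t\lambda}\ge e^{-2Bt/\tau}\big(e^{-\tau\lambda}-e^{-B}e^{-\tau\lambda/2}\big).
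\]
Indeed, the right side is nonpositive if $\tau\lambda\ge2B$, and is at most $e^{-2Bt/\tau}\le e^{-t\lambda}$ otherwise. By \eqref{spec}, $\Gamma_t\ge e^{-2Bt/\tau}(\Gamma_\tau-e^{-B}\Gamma_{\tau/2})$. Taking for $B$ a large constant concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-cells}]
Let $(\xi_j)$ be a maximal $r_t$-separated set and $(D_j)$ its Voronoi partition. This gives (a). Put $U_j=B(\xi_j,2r_t)$, and join $i\ne j$ when $U_i\cap U_j\ne\emptyset$. The degrees are bounded, by comparison of volumes.

Let $\mathcal Z$ be a white noise on $(\M,\mu)$. By the semigroup property we may take $W^t(x)=\mathcal Z(P_{t/2}(x,\cdot))$. For $x\in\overline{D_j}$ set
\[
V_j(x)=\mathcal Z\big(\mathbf 1_{U_j}P_{t/2}(x,\cdot)\big),\qquad R_j(x)=W^t(x)-V_j(x).
\]
Property (b) is clear. The processes $V_j$ and $R_j$ are independent, so both satisfy the increment bound in \eqref{incr} and have continuous versions. Since $P_{t/2}(x,\cdot)$ has unit mass,
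\[
\Var R_j(x)\le\sup_{y\notin U_j}P_{t/2}(x,y)\le CNe^{-c\ell^2}\le N^{-5}.
\]
In the canonical metric of either process, $\overline{D_j}$ is covered by $(C\ell/\eps)^C$ balls of radius $\eps\sqrt N$, for $\eps\le1$. Dudley's bound gives $\E\|V_j\|_\infty\le C\sqrt{N\log\ell}$, which completes (d). It also gives $\E\|R_j\|_\infty\le CN^{-5/2}\sqrt\ell\le1/(2N)$. By Gaussian concentration, $\P(\|R_j\|_\infty>1/N)\le e^{-N^3/8}$, and (c) follows from a union bound.

For (e), project $V_j$ on the standard normal variable $|U_j|^{-1/2}\mathcal Z(\mathbf 1_{U_j})$. The coefficient at $x$ is $|U_j|^{-1/2}\int_{U_j}P_{t/2}(x,y)\,d\mu(y)$, and this integral is at least $1-N^{-5}>0$.
\end{proof}

\end{document}
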